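# The Randomness Cost of Pan-Private Forgetting

Claude

*Autonomous unpublished manuscript*

**Abstract:** A pan-private streaming algorithm keeps its own memory differentially private. The density estimator of Dwork, Naor, Pitassi, Rothblum and Yekhanin does so by tossing coins throughout the stream, and they noted that a pseudorandom generator can replace the coins when the intruder is efficient. We show that once outdated data must be discarded, one of these two resources is unavoidable.

Consider $n$ users, user-level privacy $\varepsilon\le1$ and additive error $\alpha\le1/16$, with $n\ge C/(\alpha\varepsilon)^2$ for a large constant $C$. Estimating the fraction of users whose latest report is 1, on streams of length $L$, takes $\Theta(L/(\alpha^2\varepsilon^2n))$ random bits. Estimating the fraction active on the current day, over $T$ days with a bounded number of daily appearances per user, takes $\Theta(T/(\alpha^2\varepsilon^2n))$ random bits. Both statements hold up to additive terms independent of $L$ and $T$, and the lower bounds allow unlimited memory. The second upper bound comes from a new, computationally inefficient, algorithm that recycles its noise. Finally, for constant $\varepsilon$ and $\alpha$, either problem has an efficient, computationally pan-private algorithm with deterministic updates and a fixed polynomial amount of memory, valid for all polynomial-length streams, if and only if one-way functions exist.

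**Keywords:** Differential Privacy, Pan Privacy, Randomness Complexity, One-Way Functions

## 1 Introduction

A curator monitors a network of household sensors. Each sensor reports, whenever it likes, that it is on or off, and each report supersedes the previous one. At some unknown moment the curator will be asked what fraction of the sensors are on. If her memory is safe, she can store the latest reports and add one noise sample to the answer. The randomness she needs does not grow with time.

Suppose instead that her memory may be seized. Dwork, Naor, Pitassi, Rothblum and Yekhanin [1] introduced *pan-privacy* for this situation, and their density estimator adapts to it at once: keep a noisy bit for each of a few sampled sensors, and redraw the bit at every report. The curator now needs a permanent supply of secret coins. Remark 2.1(3) of [1] observes that a forward-secure pseudorandom generator can be that supply if the intruder is computationally bounded.

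It is natural to suspect that neither the coins nor the generator is needed. Noisy linear sketches are randomized once and then updated deterministically [3], and in the batch setting $d$ counts can be released with about $\log_2 d$ random bits [9]. Our curator releases just one count.

We show that the suspicion is wrong. Accuracy forces the state to absorb information from each report. User-level privacy limits how much the state may know about any one user, so nearly all of this information must later be erased. The key point is that privately stored information cannot be erased without also destroying noise: *erasing $I$ bits of information about one user from an $\varepsilon$-private state destroys $\Omega(I/\varepsilon^2)$ bits of the algorithm's own entropy.*

**Results.** Privacy is at the user level, against one unannounced intrusion, and the algorithm produces one output. Throughout, $C$ is a large absolute constant, $c$ is a small one, and

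$$0<\varepsilon\le 1,\qquad 0<\alpha\le 1/16,\qquad n\ge C/(\alpha\varepsilon)^2. \tag{1}$$

In the first two items, the upper bounds give pure privacy. The lower bounds allow unlimited memory and $(\varepsilon,\delta)$-privacy with $\delta\le c/(\alpha^2n)^2$.

- *Status counting*, the problem above, requires $\Omega(L/(\alpha^2\varepsilon^2n))-n$ coins on streams of length $L\ge4n$ (Theorem 5.5). The estimator of [1] attains this rate (Theorem 3.1), so its rate cannot be improved by more than a constant factor. When $\alpha=\Theta(1/(\varepsilon\sqrt n))$, the cost is $\Theta(1)$ coins *per update*.
- *Daily density* is the fraction of users seen on the current day, asked for on a day not known in advance. Restarting the estimator of [1] every morning costs $\Omega(1/(\alpha\varepsilon)^2)$ coins per day. If each user appears at most $N$ times a day, where $N\ge2$, the optimal long-run rate is $n$ times smaller, namely $\Theta(1/(\alpha^2\varepsilon^2n))$ (Theorems 4.1 and 5.6). Our algorithm for this rate takes exponential time.
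- The generator is necessary. For constant $\varepsilon,\alpha$ and either problem, an efficient algorithm with deterministic processing and fixed polynomial memory can be accurate and computationally pan-private on all polynomial-length streams if and only if one-way functions exist (Theorem 6.1).

We also show that for the original density problem of [1], with pure privacy and no bound on multiplicities, every algorithm tosses coins at some positive rate (Proposition 5.7). We prove nothing about event-level privacy.

### 1.1 Related Work

Known lower bounds for pan-privacy concern error [1, 3, 4] and sample size [5, 6]. Epasto, Lyu and Manurangsi [8] prove memory lower bounds for user-level private streaming. Feldman, McMillan, Rothblum and Talwar [7] show that public-key encryption is necessary for accurate counting in a different model, where devices suffer continual intrusions and a server may hold a secret key. Our model has one intrusion and no secret storage, and our problems are easy when coins are available.

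The randomness complexity of differential privacy [2] was introduced by Canonne, Su and Vadhan [9], who gave upper and lower bounds of roughly $\log_2 d$ bits for $d$ counts. Ghentiyala [10] gave an efficient mechanism, and Kalinin and Pagh [11] account separately for the randomness that must stay private. These results concern the noise in a release. We know of no earlier randomness lower bound for a single private count that grows with the length of the stream.

Several ingredients come from elsewhere. The idea that erasure has a cost is Landauer's [13], and our bookkeeping of information resembles Nayak's argument against quantum finite automata [14]. That an $\varepsilon$-private channel carries $O(\varepsilon^2)$ information is well known [15]; Lemma 5.1 refines this by a factor measuring the channel's randomness. Lemma 5.4 is the one-way case of an argument of Hadar, Liu, Polyanskiy and Shayevitz [16].

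Our recycling algorithm keeps a noisy linear sketch, as in [3, 12]. It applies the exponential mechanism [17] within a coset of a random code, much as in signal shaping [18]. The constant entropy of that step is analogous to the frozen phase of the random energy model [19].

## 2 Definitions

There is a set $X=\{1,\dots,n\}$ of users. Each stream symbol either belongs to one user or is the public symbol $\#$. Two streams are *$x$-adjacent* if they coincide once the symbols of user $x$ are deleted.

An algorithm has a countable set of states, a random initial state, and a randomized transition for each state and symbol. Transitions are atomic. On an external signal it computes one output from its state and halts. We write $\mathbf{State}(U)$ and $\mathbf{Out}(U)$ for the state and the output after the stream $U$.

Let $d_\varepsilon(P,Q)$ be the least $\delta\ge0$ such that $P(A)\le e^\varepsilon Q(A)+\delta$ and $Q(A)\le e^\varepsilon P(A)+\delta$ for all events $A$.

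**Definition 2.1** (following [1])**.** An algorithm is *$(\varepsilon,\delta)$-pan-private* if, for every user $x$, all $x$-adjacent $U,U'$ and all $x$-adjacent $W,W'$,
$$d_\varepsilon\big((\mathbf{State}(U),\mathbf{Out}(UW)),\ (\mathbf{State}(U'),\mathbf{Out}(U'W'))\big)\le\delta .$$
When $\delta=0$ we call it *$\varepsilon$-pan-private*.

Our lower bounds use only the privacy of $\mathbf{State}(U)$.

**The Two Problems.** In *status counting*, the symbols of user $x$ are $(x,0)$ and $(x,1)$. Her status is the last bit she reported, or 0 if she has not reported. The answer is the fraction of users with status 1.

In *daily density*, the symbols are user names and $\#$, which starts a new day. The answer is the fraction of users who have appeared on the current day. A *$(T,N)$-stream* has at most $T$ days and at most $N$ appearances per user per day. With no $\#$ symbols, this is the density problem of [1].

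An algorithm is *$\alpha$-accurate* on a class of streams if, on each fixed stream in the class, its output is within $\alpha$ of the answer with probability at least $3/4$.

**Coins and Dissipation.** Let $\mathrm{Coins}(U)$ be the expected number of fair coins tossed during initialization and while processing $U$. Coins used for the output are not charged. Processing is *deterministic* if the transitions use no coins. Entropy and information are in nats unless we say otherwise.

**Definition 2.2.** Let $S_0,\dots,S_L$ be the states visited on a fixed stream $U$. The *dissipation* on $U$ is
$$\Delta(U)=\sum_{t=1}^L H(S_{t-1}\mid S_t).$$

**Claim 2.3.**
(a) $\Delta(U)\le\mathrm{Coins}(U)$.
(b) If processing is deterministic and states are $s$-bit strings, then $\Delta(U)\le s$.
(c) For any times $t_0\le t_1\le\cdots$, we have $\sum_iH(S_{t_{i-1}}\mid S_{t_i})\le\Delta(U)$.

*Proof of Claim 2.3.* By the Markov property,
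$$\sum_{a<t\le b}H(S_{t-1}\mid S_t)=H(S_a,\dots,S_b\mid S_b)\ge H(S_a\mid S_b).$$
This gives (c), and also $\Delta(U)\le H(S_0,\dots,S_L)$. The states are determined by the sequence of coins tossed. These sequences form a prefix-free set, so their entropy in bits is at most their expected length, proving (a). In case (b) the states are determined by $S_0$. □

**Remark 2.4.** Our main lower bounds are on $\Delta$. Since $\Delta(U)=H(S_0,\dots,S_L\mid S_L)$, a random string that stays in the state forever, such as a hash function or a public random string, does not count towards it. The bounds concern coins that must be tossed and then destroyed.

We repeatedly use the standard fact that
$$I(S;V\mid O)\le I(S;V\mid O,O')\quad\text{whenever $V$ is independent of $(O,O')$.}\tag{2}$$

## 3 Status Counting

Figure 1 is the density estimator of [1], changed only so that a user can return to status 0. It is the benchmark for Section 5.3 and is used again in Section 6.

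> **Status Counter** $(\varepsilon,\alpha)$
>
> **Init.** Choose a random set $M$ of $m=\lceil200/(\alpha\varepsilon)^2\rceil$ users, and a uniform bit $b_x$ for each $x\in M$.
>
> **Processing.** On $(x,v)$ with $x\in M$, redraw $b_x$ so that it equals 1 with probability $1/2+v\varepsilon/8$.
>
> **Output.** With $\theta$ the average of the bits, output $(8/\varepsilon)\big(\theta-1/2+\mathrm{Lap}(2/(\varepsilon m))\big)$.

Figure 1: Status Counter

**Theorem 3.1.** *Assume (1). The Status Counter is $\varepsilon$-pan-private and, on every stream, errs by at most $\alpha$ with probability at least $0.9$. On streams of length $L$ its expected number of coins is*
$$O\!\left(\frac{L}{\alpha^2\varepsilon^2n}+\frac{\log n}{\alpha^2\varepsilon^2}\right).$$

*Proof of Theorem 3.1.*

*Privacy.* Given $M$, the bits are independent, and user $x$ affects only the law of $b_x$, by a factor of at most $e^{\varepsilon/2}$. From a fixed state, runs on $x$-adjacent suffixes can be coupled to differ only in $b_x$. So the output costs a further $\varepsilon/2$.

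*Utility.* The output is unbiased, with variance at most $1/(4m)+16/(\varepsilon^2m)+512/(\varepsilon^4m^2)\le\alpha^2/10$. Apply Chebyshev's inequality.

*Coins.* Initialization uses $O(m\log n)$ coins. Each update concerns $M$ with probability $m/n$, and a biased bit costs at most two fair coins in expectation. □

## 4 Daily Density with Recycled Noise

We split the users at random into $B=\Theta(\alpha^2\varepsilon^2n)$ groups and observe one group per day. Each user has a modular counter whose top bit starts slightly biased towards 0. An appearance adds a fixed random multiplier to the counter, which removes the bias. After $B$ days every group has been used, and all $n$ biases must be restored. We do this with a *constant* expected number of coins.

We keep the vector of counters uniformly distributed modulo a linear code. Additions preserve this property, so the coset reveals nothing about the data and can be reused forever. To restore the biases, we move to a member of the coset in which few top bits are 1. For privacy this choice must vary smoothly with the coset. For economy it must have low entropy. A random code of the right size allows both.

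**Parameters.** Let $\gamma=\varepsilon/120$. For $C$ large enough, (1) gives $\gamma^2n\ge1000/\alpha^2$. Let $B$ be the largest power of two not exceeding $\alpha^2\gamma^2n/1000$, and let $q$ be the least power of two exceeding $N$. For $y\in\mathbb Z_q^n$, let $\mathrm{top}(y)\in\mathbb F_2^n$ be the vector of top bits, and put $\chi(y_x)=(-1)^{\mathrm{top}(y)_x}$.

Let $\Phi(w)=\Pr[\mathrm{Bin}(n,1/2)\le w]$ and $r=\lfloor(1-\gamma)n/2\rfloor$. Choose $K=2^k$ with $1/2<K\Phi(r)\le1$. Writing $|\cdot|$ for Hamming weight, define
$$\mathrm{rank}(y)=K\,\Phi(|\mathrm{top}(y)|),\qquad \omega(y)=\max\{1,\mathrm{rank}(y)\}^{-4}.$$

Let $A$ be a uniformly random $n\times k$ Toeplitz matrix over $\mathbb F_2$, with its rows randomly permuted. We use two properties: $Au$ is uniform for each $u\ne0$, and the law of $A$ is invariant under row permutations. The vectors $(q/2)Au$ form a subgroup $\mathcal C$ of $\mathbb Z_q^n$. Adding $(q/2)Au$ to $y$ adds $Au$ to $\mathrm{top}(y)$.

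> **Recycling Estimator** $(\varepsilon,\alpha,N)$
>
> **Refresh (subroutine).** Draw $u\in\mathbb F_2^k$ with probability proportional to $\omega(y+(q/2)Au)$. Set $y\leftarrow y+(q/2)Au$.
>
> **Init.** Independently draw $A$, uniform vectors $a,y\in\mathbb Z_q^n$, and a uniform group $j(x)\in\mathbb Z_B$ for each user. Set $i=0$ and Refresh.
>
> **Processing.** On $x$: if $j(x)=i$, set $y_x\leftarrow y_x+a_x$. On $\#$: set $i\leftarrow i+1 \pmod B$, and Refresh if $i=0$.
>
> **Output.** Output $1-\frac{B}{\gamma n}\Big(\sum_{x:\,j(x)=i}\chi(y_x)+\mathrm{Lap}(6/\varepsilon)\Big)$.

Figure 2: Recycling Estimator

**Theorem 4.1.** *Assume (1). The Recycling Estimator is $\varepsilon$-pan-private, and its state has $O(n\log(nN))$ bits. For every $T$, it is $\alpha$-accurate on $(T,N)$-streams, and on them its expected number of coins is*
$$O\!\left(\frac{T}{\alpha^2\varepsilon^2n}+n\log(nN)\right).$$

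Refresh examines all $2^k$ candidates, so we make no claim of efficiency. We first prove two claims.

**Claim 4.2.**
(a) If $r\le w<n$, then $\Phi(w+1)\le(1+5\gamma)\Phi(w)$.
(b) If $1\le w\le(1-\gamma/2)n/2$, then $\Phi(w)\ge e^\gamma\Phi(w-1)$.

*Proof of Claim 4.2.* Let $f(l)=2^{-n}\binom nl$, so that $f(l-1)/f(l)=l/(n+1-l)$.

This ratio is at least $1-4\gamma$ when $l\ge(1-2\gamma)(n+1)/2$. Since $\gamma^2n\ge3$, that range includes all $l\ge r+2-\lceil1/\gamma\rceil$. Hence, for $w\ge r$,
$$\Phi(w)\ge f(w+1)\sum_{h=1}^{\lceil1/\gamma\rceil}(1-4\gamma)^h\ge f(w+1)\frac{(1-4\gamma)(1-e^{-4})}{4\gamma}\ge\frac{f(w+1)}{5\gamma},$$
which is (a).

For (b), the ratio is at most $(1-\gamma/2)/(1+\gamma/2)\le e^{-\gamma}$ for all $1\le l\le w$. Sum over $l$. □

**Claim 4.3.** *Apply Refresh to a uniform $y$ independent of $A$. Let $\pi$ be the distribution from which $u$ is drawn, and let $z$ be the resulting vector.*
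(a) *The expected entropy of $\pi$ is less than 12 bits.*
(b) *With probability at least $0.9$, $\ \big|\sum_x\chi(z_x)-\gamma n\big|\le28/\gamma$.*

*Proof of Claim 4.3.* The vectors $\mathrm{top}(y)+Au$ are uniform and pairwise independent. Let $R_u$ be the rank of candidate $u$. Then $\Pr[R_u\le t]\le t/K$ for all $t\ge0$. For $1\le t\le K$ we also have $\Pr[R_u\le t]\ge t/(2K)$, because $K\Phi(r)\le1$ and, by Claim 4.2(a), $\Phi$ at most doubles in each step beyond $r$.

Put $\bar R_u=\max\{1,R_u\}$, $R^*=\min_u\bar R_u$ and $Q=\sum_u\bar R_u^{-2}$. For $1\le t\le K$, the number of $u$ with $R_u\le t$ has mean at least $t/2$ and variance at most its mean. Also $R^*\le K$. So Chebyshev's inequality gives $\Pr[R^*>t]\le2/t$ for all $t\ge1$, and
$$\mathbb E\ln R^*\le\int_1^\infty\min\{1,2/t\}\frac{dt}t=1+\ln2,\qquad \mathbb EQ=K\int_1^\infty2t^{-3}\Pr[R_u\le t]\,dt\le2 .$$

Now $\pi_u\le(R^*/\bar R_u)^4$. By Jensen's inequality,
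$$H(\pi)\le2\ln\sum_u\sqrt{\pi_u}\le4\ln R^*+2\ln Q.$$
The expectation is at most $4+6\ln2$ nats, which proves (a).

The candidates of rank above $10^5$ have total $\pi$-mass at most $10^{-10}(R^*)^4Q$. So one of them is chosen with probability at most $\Pr[R^*>100]+10^{-2}\,\mathbb EQ\le0.04$. By a union bound, a candidate of rank below $10^{-5}$ exists with probability at most $10^{-5}$.

Let $h=\lceil13/\gamma\rceil$, so $h\le\gamma n/4$. Claim 4.2(b) gives $K\Phi(r+h)>e^{13}/2>10^5$ and $K\Phi(r-h)\le e^{-13}<10^{-5}$. Thus, with probability at least $0.9$, the weight $|\mathrm{top}(z)|$ is within $h-1$ of $r$. In that case $\sum_x\chi(z_x)=n-2|\mathrm{top}(z)|$ is within $2h\le28/\gamma$ of $\gamma n$. □

*Proof of Theorem 4.1.* Fix $A$, $a$ and $j$, and define the distribution
$$\nu(z)=\frac{|\mathcal C|}{q^n}\cdot\frac{\omega(z)}{\sum_{z'\in z+\mathcal C}\omega(z')}.$$
Refresh moves $y$ to each $z\in y+\mathcal C$ with probability $\nu(z)q^n/|\mathcal C|$. The coset $y+\mathcal C$ starts uniform, Refresh does not change it, and an appearance translates it by a fixed vector. So, on every fixed stream, the coset is always uniform, and *after every Refresh the vector has law $\nu$*.

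By Claim 4.2(a), changing one coordinate changes $\omega$ by a factor of at most $e^{20\gamma}$. Therefore
$$\nu(z)\le e^{40\gamma}\nu(z+d)=e^{\varepsilon/3}\nu(z+d)\quad\text{for every $d$ supported on one coordinate.}\tag3$$

*Privacy.* The counter $i$ is the same after $x$-adjacent prefixes. The vector $y$ is a sample from $\nu$ plus the increments made since the last Refresh, and these increments differ only in coordinate $x$. By (3), the state is $\varepsilon/3$-private.

Now fix the state, and run $x$-adjacent suffixes $W,W'$ from it, obtaining final vectors $Y,Y'$. We claim that there is a fixed $d$, supported on $x$, with
$$\Pr[Y=z]\le e^{\varepsilon/3}\Pr[Y'=z+d]\quad\text{for all }z.$$
This is clear if no Refresh occurs. Otherwise, the cosets just before the last Refresh are determined by the starting state and the suffixes, and they differ by a vector supported on $x$. Apply (3) to that Refresh. The later increments again differ only in coordinate $x$, which proves the claim.

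Adding $d$ changes the sum in the output by at most 2, so the Laplace noise hides it at cost $\varepsilon/3$. The total is $\varepsilon$.

*Utility.* Let $z$ be the vector after the last Refresh. Since $\nu$ depends only on $A$, the vector $z$ is independent of $(a,j)$ and is distributed as in Claim 4.3. The coordinates of $\mathrm{top}(z)$ are exchangeable.

Let $n_x\le N$ count today's appearances of $x$, and let $O=\{x:n_x=0\}$. If $j(x)=i$ then $y_x=z_x+a_xn_x$. For $x\notin O$, the product $a_xn_x$ is uniform on a nontrivial subgroup of $\mathbb Z_q$. That subgroup contains $q/2$, so $\chi(z_x+a_xn_x)$ has mean zero given $z$.

We compare $1-\text{output}$ with $|O|/n$ in three steps.

1. Given $z$, the terms $\mathbf 1[j(x)=i]\,\chi(z_x+a_xn_x)$ are independent, each with variance at most $1/B$. So $1-\text{output}$ has conditional mean $\frac1{\gamma n}\sum_{x\in O}\chi(z_x)$ and variance at most $B/(\gamma^2n)+72B^2/(\varepsilon\gamma n)^2\le\alpha^2/500$.
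2. Given $F=\sum_x\chi(z_x)$, the sum over $O$ is a sample without replacement. So $\frac1{\gamma n}\sum_{x\in O}\chi(z_x)$ has conditional mean $\frac{|O|}n\cdot\frac F{\gamma n}$ and variance at most $1/(\gamma^2n)\le\alpha^2/1000$.
3. By Claim 4.3(b), $|F/(\gamma n)-1|\le28/(\gamma^2n)\le\alpha/3$ with probability at least $0.9$.

By Chebyshev's inequality, all three steps err by at most $\alpha/3$, except with probability at most $0.018+0.009+0.1<1/4$.

*Coins.* The entropy of $\pi$ depends only on $A$ and the coset of $y$, so Claim 4.3(a) applies to every Refresh. A distribution with entropy $H$ bits can be sampled exactly with at most $H+2$ fair coins in expectation [20]. So each of the at most $1+T/B$ Refreshes costs at most 14 coins in expectation. Drawing and storing $A,a,y,j$ takes $O(n\log(nN))$ bits. □

## 5 Lower Bounds

We first bound how much information a private state can absorb, in terms of its dissipation. We then show how much it must absorb to be accurate, and combine the two bounds.

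### 5.1 Erasure Destroys Noise

In this subsection $\varepsilon>0$ is arbitrary. Put
$$\kappa=\kappa(\varepsilon)=2(e^{4\varepsilon}-1)^2,$$
so that $\kappa=O(\varepsilon^2)$ for $\varepsilon\le1$. Let $\mathrm{Err}(S\mid V)$ be the least probability of error in guessing $S$ from $V$. Every distribution $p$ satisfies $H(p)\ge-\ln\max p\ge1-\max p$, and so
$$\mathrm{Err}(S\mid V)\le\min\{1,H(S\mid V)\}.$$

**Lemma 5.1.** *Let $p_v$ be the law of $S$ given $V=v$. If $p_v\le e^\eta p_{v'}$ pointwise for all $v,v'$, then*
$$I(V;S)\le2(e^\eta-1)^2\,\mathrm{Err}(S\mid V).$$

*Proof of Lemma 5.1.* Let $V'$ be an independent copy of $V$. By convexity,
$$I(V;S)\le\mathbb E\,\mathrm{KL}(p_V\|p_{V'})\le\mathbb E\,\chi^2(p_V\|p_{V'}).$$
Fix $v,v'$ and put $\theta=e^\eta-1$, so that $|p_v-p_{v'}|\le\theta p_{v'}$. Let $s^*$ be a most likely value under $p_{v'}$, with mass $1-a$.

The values other than $s^*$ contribute at most $\theta^2a$ to $\chi^2$. Both distributions have total mass 1, so $|p_v(s^*)-p_{v'}(s^*)|\le\theta\min\{a,1-a\}$. Hence $s^*$ also contributes at most $\theta^2a$. The average of $a$ over $v'$ is $\mathrm{Err}(S\mid V)$. □

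The next lemma applies this bound *backwards in time*, to the old state conditioned on the new one.

**Lemma 5.2.** *Let $V\to S\to S'$ be a Markov chain in which $V$ takes at most $2^\ell$ values. Let $p_v$ be the law of $S$ given $V=v$, and suppose $\mathbb E\,d_\varepsilon(p_V,p_{V'})\le\delta$ for an independent copy $V'$ of $V$. Then*
$$I(V;S)-I(V;S')\le\kappa\min\{1,H(S\mid S',V)\}+\xi,\qquad\text{where }\ \xi=(\kappa+2\ell)\delta+4\sqrt\delta .$$

*Proof of Lemma 5.2.* We first pass to pure privacy. Choose $v_0$ with $\mathbb E\,d_\varepsilon(p_V,p_{v_0})\le\delta$. Clip each $p_v$ pointwise to the range $[e^{-\varepsilon}p_{v_0},e^\varepsilon p_{v_0}]$. This removes mass $a$ and adds mass $b$, with $a,b\le d_\varepsilon(p_v,p_{v_0})$. A further change of mass $|a-b|$ within the same range gives a probability distribution $\tilde p_v$, at statistical distance at most $\max\{a,b\}$ from $p_v$.

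Draw $\tilde S$ from $\tilde p_V$, and draw $\tilde S'$ from $\tilde S$ by the transition $P$ that takes $S$ to $S'$. Then
$$\Pr[\tilde S=s\mid\tilde S'=s',V=v]=\frac{\tilde p_v(s)P(s'\mid s)}{\sum_\sigma\tilde p_v(\sigma)P(s'\mid\sigma)} .$$
Changing $v$ changes the numerator and the denominator by factors of at most $e^{2\varepsilon}$ each. Apply Lemma 5.1 with $\eta=4\varepsilon$ for each $s'$, and average:
$$I(V;\tilde S)-I(V;\tilde S')=I(V;\tilde S\mid\tilde S')\le\kappa\,\mathrm{Err}(\tilde S\mid\tilde S',V).$$

To return to the original chain, couple the two so that $(S,S')=(\tilde S,\tilde S')$ outside an event $F$ of probability at most $\delta$. The two guessing errors differ by at most $\delta$. Also
$$H(V\mid S)\le H(\mathbf 1_F)+\delta\ell+\Pr[\bar F]\,H(V\mid\tilde S,\bar F)\le2\sqrt\delta+\delta\ell+H(V\mid\tilde S).$$
The same holds with $S$ and $\tilde S$ exchanged, and likewise for $S'$ and $\tilde S'$. So each of the two mutual informations changes by at most $2\sqrt\delta+\delta\ell$. □

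A *driven chain* consists of independent uniform bits $V=(V_1,\dots,V_\ell)$ and states $S_0,\dots,S_\ell$. Here $S_0$ is independent of $V$, and $S_t$ is generated from $(t,S_{t-1},V_t)$ with fresh randomness. Let $p_t^v$ be the law of $S_t$ given $V=v$, and define
$$G=\sum_{t=1}^\ell I(S_t;V_t),\qquad D=\sum_{t=1}^\ell H(S_{t-1}\mid S_t,V).$$
Thus $G$ is the information absorbed, and $D$ is the average dissipation.

**Theorem 5.3** (erasure inequality)**.** *Consider a driven chain.*

(a) *If $\mathbb E\,d_\varepsilon(p_t^v,p_t^{v'})\le\delta$ for every $t$, where $v,v'$ are independent and uniform, then*
$$G\le\kappa(1+D)+\ell\big((\kappa+2\ell)\delta+4\sqrt\delta\big).$$

(b) *If $d_\varepsilon(p_t^v,p_t^{v'})\le\delta\le1$ for all $t,v,v'$, then*
$$G\le\kappa(1+D)+(2\kappa+8)\,\ell\sqrt\delta .$$

*Proof of Theorem 5.3.* (a) Let $J_t=I(S_t;V_{\le t})$. By the chain rule,
$$J_t=I(S_t;V_t)+I(S_t;V_{<t}\mid V_t).$$
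The bit $V_t$ is independent of $(V_{<t},S_{t-1})$. For $t\ge2$, apply Lemma 5.2 to $V_{<t}\to S_{t-1}\to S_t$ for each value of $V_t$, and average:
$$J_{t-1}-I(S_t;V_{<t}\mid V_t)\le\kappa H(S_{t-1}\mid S_t,V)+\xi .$$
Here we used that conditioning on the bits after time $t$ changes nothing. It follows that
$$I(S_t;V_t)\le J_t-J_{t-1}+\kappa H(S_{t-1}\mid S_t,V)+\xi.$$
Since $I(S_1;V_1)=J_1$, summing gives $G\le J_\ell+\kappa D+(\ell-1)\xi$. Finally, Lemma 5.2 with a constant $S'$ gives $J_\ell\le\kappa+\xi$.

(b) For $\delta=0$ this is (a). Otherwise, cut time into at most $1+\ell\sqrt\delta$ blocks of length at most $\lceil1/\sqrt\delta\rceil\le2/\sqrt\delta$. Conditioned on the bits of earlier blocks, each block is a driven chain satisfying the hypothesis of (a). By (2), this conditioning does not decrease the terms of $G$, and it leaves those of $D$ unchanged. Summing over blocks,
$$G\le\kappa(1+\ell\sqrt\delta+D)+\ell(\kappa\delta+8\sqrt\delta),$$
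which implies (b). □

### 5.2 Accuracy Requires Information

Put $\Gamma=1/(1152\alpha^2)$.

**Lemma 5.4** (cf. [16])**.** *Assume (1). Let $Z$ be uniform in $\{0,1\}^n$, and let $S$ be jointly distributed with $Z$. Suppose a randomized procedure, given $S$ and $y$, estimates $|z\vee y|/n$ within $\alpha$ with probability at least $3/4$ conditioned on $Z=z$, for all $z,y\in\{0,1\}^n$. Then*
$$\sum_xI(S;Z_x\mid Z_{-x})\ge\Gamma .$$

*Proof of Lemma 5.4.* Let $\rho=16\alpha$. Obtain $Y$ by flipping each bit of $Z$ independently with probability $(1-\rho)/2$. Let $Y'$ be uniform and independent of everything else.

The means of $|Z\vee Y|/n$ and $|Z\vee Y'|/n$ are $3/4-4\alpha$ and $3/4$. Each deviates from its mean by $\alpha$ or more with probability at most $1/(4n\alpha^2)\le1/12$. So comparing the estimate with $3/4-2\alpha$ shows that $(S,Y)$ and $(S,Y')$ are at statistical distance at least $1/3$. The law of $(S,Y')$ is the product of the marginals of $(S,Y)$. Hence Pinsker's inequality gives $I(S;Y)\ge2/9$.

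The information that an observation carries about a uniform sign is $\mathbb E\,\phi(\mu)$, where $\mu$ is the posterior mean and $\phi(\mu)=\sum_{h\ge1}\mu^{2h}/(2h(2h-1))$. Given $(S,Z_{-x})$, passing from $Z_x$ to $Y_x$ multiplies the posterior mean by $\rho$, and $\phi(\rho\mu)\le\rho^2\phi(\mu)$. Therefore
$$\frac29\le I(S;Y)=\sum_xI(S,Y_{<x};Y_x)\le\sum_xI(S,Z_{-x};Y_x)\le\rho^2\sum_xI(S;Z_x\mid Z_{-x}).\qquad\square$$

### 5.3 Status Counting

**Theorem 5.5.** *Assume (1), $\delta\le c/(\alpha^2n)^2$ and $L\ge4n$. Suppose an $(\varepsilon,\delta)$-pan-private algorithm for status counting is $\alpha$-accurate on streams of length at most $L$. Then some such stream $U$ has*
$$\mathrm{Coins}(U)\ge\Delta(U)\ge\frac{cL}{\alpha^2\varepsilon^2n}-n .$$
*If processing is deterministic, the same lower bound holds for the number of bits in the state.*

As Section 4 shows, one act of erasure can serve many users at once. To prevent this, we let the users speak one after another, so that each user's erasures happen in her own part of the stream. We also make the lengths of these parts memoryless, so that any report may be a user's last.

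*Proof of Theorem 5.5.* Let $\ell_1,\dots,\ell_n$ be independent geometric variables on $\{1,2,\dots\}$ with mean $\mu=L/(4n)$. Thus
$$\Pr[\ell_x\ge t]=\mu\Pr[\ell_x=t].\tag4$$
The stream consists of $\ell_1$ reports of user 1, then $\ell_2$ reports of user 2, and so on. All reported bits $V_{x,t}$ are independent and uniform. Let $S_{x,t}$ be the state after the $t$-th report of $x$.

For fixed $\ell_1,\dots,\ell_{x-1}$ and any $t\ge1$, define
$$g_x(t)=I(S_{x,t};V_{x,t}\mid\text{the bits of users }1,\dots,x-1)$$
if $\ell_1+\dots+\ell_{x-1}+t\le L/2$, and $g_x(t)=0$ otherwise. The function $g_x$ does not depend on $\ell_x,\dots,\ell_n$.

By Markov's inequality, $\sum_x\ell_x\le L/2$ with probability at least $1/2$. Fix such lengths. Let $Z_x$ be the last bit of user $x$, and let $S$ be the final state. Appending $(x,1)$ for each $x$ with $y_x=1$ gives a stream of length at most $L$ whose answer is $|Z\vee y|/n$. Lemma 5.4, then (2), then data processing give
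$$\Gamma\le\sum_xI(S;Z_x\mid Z_{-x})\le\sum_xI(S;Z_x\mid\text{all bits of other users})\le\sum_xg_x(\ell_x).$$
Averaging over the lengths and using (4),
$$\mathbb E\sum_x\sum_{t\le\ell_x}g_x(t)=\mu\,\mathbb E\sum_xg_x(\ell_x)\ge\frac{\mu\Gamma}2=\frac{L\Gamma}{8n}.$$

Fix lengths for which the double sum is at least this large. Let $U$ be the resulting random stream, cut off after $\lfloor L/2\rfloor$ symbols. For each $x$ and each fixing of the earlier users' bits, the reports of $x$ in $U$ form a driven chain. Any two choices of her bits give $x$-adjacent prefixes, so Theorem 5.3(b) applies.

Different users' chains occupy disjoint steps, so their dissipations add. Summing over $x$ and averaging over the bits,
$$\frac{L\Gamma}{8n}\le\kappa\big(n+\mathbb E\,\Delta(U)\big)+(\kappa+4)L\sqrt\delta .$$
For small enough $c$, the last term is at most $L\Gamma/(16n)$. So $\mathbb E\,\Delta(U)\ge L\Gamma/(16\kappa n)-n$. Since $\kappa=O(\varepsilon^2)$, some choice of the bits satisfies the stated bound. Claim 2.3 gives the conclusions about coins and state size. □

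The proof compares only streams in which the same users report at the same times. The bound therefore holds even if the reporting times are public and only the reported bits are protected.

### 5.4 Daily Density

**Theorem 5.6.** *Assume (1) and $\delta\le c/(\alpha^2n)^2$. Suppose an $(\varepsilon,\delta)$-pan-private algorithm for daily density is $\alpha$-accurate on $(T,2)$-streams. Then some such stream $U$ has*
$$\mathrm{Coins}(U)\ge\Delta(U)\ge\frac{cT}{\alpha^2\varepsilon^2n}-1 .$$

*Proof of Theorem 5.6.* Let $Z_1,\dots,Z_T\in\{0,1\}^n$ be independent and uniform. On day $t$, the stream $U$ lists in increasing order the users with $Z_{t,x}=1$. Let $S_0$ be the initial state, and $S_t$ the state at the end of day $t$, before the next $\#$.

Extending day $t$ by the users in $y$ makes the answer $|Z_t\vee y|/n$. So Lemma 5.4 applies to $(Z_t,S_t)$ for every $t$. By (2) and averaging, some user $x$ satisfies
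$$\sum_{t=1}^TI(S_t;Z_{t,x}\mid\text{all bits of other users})\ge T\Gamma/n.\tag5$$

Given the other users' bits, the states $S_t$ form a chain driven by the bits $Z_{t,x}$. Theorem 5.3(b) and Claim 2.3(c) give
$$T\Gamma/n\le\kappa\big(1+\mathbb E\,\Delta(U)\big)+(2\kappa+8)T\sqrt\delta .$$
For small enough $c$, the last term is at most $T\Gamma/(2n)$, and the theorem follows. □

### 5.5 Unbounded Multiplicities

The bound $N$ in Theorem 4.1 cannot be dropped, even for a single day. That case is the density problem as posed in [1].

**Proposition 5.7.** *Suppose an $\varepsilon$-pan-private density estimator is $\alpha$-accurate on all streams, with $\alpha<1/2$. Then there are a user $x$ and a constant $c'>0$, both depending on the algorithm, such that $\mathrm{Coins}(x^L)\ge c'L$ for all $L$.*

*Proof of Proposition 5.7.* Let $p$ be the law of the initial state, and let $\Sigma$ be its support. For all $x$ and $t$, the law of $\mathbf{State}(x^t)$ is within a factor $e^\varepsilon$ of $p$. If the transition from some $s\in\Sigma$ on some $x$ is not deterministic, we may take $c'=e^{-\varepsilon}p(s)$.

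Otherwise each $x$ acts as a function $f_x:\Sigma\to\Sigma$. A state that is not periodic under $f_x$ is visited at most once while reading $xxx\cdots$. But each $s\in\Sigma$ is occupied at every step with probability at least $e^{-\varepsilon}p(s)$. So every state in $\Sigma$ is periodic under every $f_x$.

Now let each user in turn appear $t!$ times. As $t\to\infty$, this stream returns the algorithm to its initial state with probability tending to 1. Its density is 1 and that of the empty stream is 0, contradicting accuracy. □

## 6 Deterministic Processing vs. One-Way Functions

Fix constants $\varepsilon,\alpha$ and a polynomially bounded, efficiently computable $n=n(\lambda)$ satisfying (1). A *seeded algorithm* runs in time polynomial in the security parameter $\lambda$ per operation. Its states are strings of a fixed polynomial length $s(\lambda)$. Its initialization and output may be randomized, but its processing is deterministic.

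We call it *secure* if, for every polynomial bound on the stream length, both of the following hold.

- It is $\alpha$-accurate on streams within the bound, for all large $\lambda$.
- On such streams it satisfies Definition 2.1 with negligible $\delta$, for every family of events recognized by polynomial-size circuits.

One-way functions are likewise required to resist polynomial-size circuits.

**Theorem 6.1.** *For $\varepsilon,\alpha,n$ as above, the following are equivalent.*
1. *One-way functions exist.*
2. *Status counting has a secure seeded algorithm.*
3. *Daily density has a secure seeded algorithm.*

The implication from 1 to 2 carries out the suggestion of [1]. We give each user a separate key, so that the intrusion need not be announced.

For the converse we use a theorem of Impagliazzo and Luby [21]. Suppose one-way functions do not exist. Let $f_\lambda$ be computable in polynomial time, let $\mathbf r$ be a uniform input of polynomial length, and let $p$ be any polynomial. Then there are randomized polynomial-size circuits $\mathrm{Inv}$ such that, for infinitely many $\lambda$, the pairs $(\mathbf r,f_\lambda(\mathbf r))$ and $(\mathrm{Inv}(f_\lambda(\mathbf r)),f_\lambda(\mathbf r))$ are within statistical distance $1/p(\lambda)$.

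*Proof of Theorem 6.1.*

*From 1 to 2.* One-way functions yield a pseudorandom generator [22]. Run the Status Counter with $\varepsilon$ rounded down to a power of two, so that a redraw uses a fixed number of coins. Use discrete Laplace noise, and sample both it and $M$ up to negligible error.

Give each $x\in M$ an independent $\lambda$-bit key. To redraw $b_x$, expand this key into the required coins and a new key, and overwrite the old key. By the standard hybrid argument for forward-secure generators [23], after any polynomial-length stream the state is indistinguishable from a table drawn with true coins together with independent uniform keys. This gives accuracy, and computational $\varepsilon/2$-privacy of the state.

The pair $(\mathbf{State}(U),\mathbf{Out}(UW))$ is efficiently computable from $\mathbf{State}(U)$ and $W$. So replacing $U$ by $U'$ costs a factor $e^{\varepsilon/2}$ and a negligible additive term. From any fixed state, $x$-adjacent suffixes lead to tables differing only in $b_x$, because the keys are separate. So replacing $W$ by $W'$ costs another factor $e^{\varepsilon/2}$.

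*From 2 to 3.* Translate $x$ into $(x,1)$, and $\#$ into $(1,0),\dots,(n,0)$. This preserves answers and adjacency.

*From 3 to 1.* We first show that the states are not statistically private, even on average over an efficiently samplable pair of streams.

Put $\kappa=\kappa(2\varepsilon)$, and choose a polynomial $T\ge2\kappa(1+s)n/\Gamma$. Use the random stream from the proof of Theorem 5.6. Inequality (5) uses only accuracy, so for all large $\lambda$ it holds for some user $x$. For each fixing of the other users' bits, consider the chain driven by the bits of $x$, and put
$$\delta=\sum_{t\le T}\mathbb E_{v,v'}\,d_{2\varepsilon}(p_t^v,p_t^{v'}).$$
Let $\bar\delta$ be the average of $\delta$ over the fixings. By Claim 2.3, each chain has $D\le s$. Theorem 5.3(a), applied with $2\varepsilon$, and the concavity of the square root give
$$\frac{\Gamma}{2n}\le(\kappa+2T)\bar\delta+4\sqrt{\bar\delta}.$$
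Hence $\bar\delta$ is at least an inverse polynomial.

Now sample a user and a day $t\le T$ nearly uniformly. Let $U_0$ be the first $t$ days of the random stream, and obtain $U_1$ by resampling the chosen user's bits. These streams are adjacent, and their joint law is symmetric. Let $P_b$ be the law of $\mathbf{State}(U_b)$. By the bound on $\bar\delta$, there is an inverse polynomial $\beta$ such that, for all large $\lambda$,
$$\mathbb E\sum_\sigma\big(P_0(\sigma)-e^{2\varepsilon}P_1(\sigma)\big)_+\ge\beta.\tag6$$

We next turn (6) into an efficient attack, assuming that one-way functions do not exist. Let $f_\lambda$ use its input to sample $U_0,U_1$, a uniform bit $b$ and $\sigma=\mathbf{State}(U_b)$, and let it output $(U_0,U_1,\sigma)$. Given this output, the posterior probability that $b=0$ is
$$\theta=\frac{P_0(\sigma)}{P_0(\sigma)+P_1(\sigma)}.$$
In these terms, (6) says that $2\,\mathbb E\big(\theta-e^{2\varepsilon}(1-\theta)\big)_+\ge\beta$.

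Let $\theta_1=e^\varepsilon/(1+e^\varepsilon)$ and $\theta_2=e^{2\varepsilon}/(1+e^{2\varepsilon})$, and let $\tau=(\theta_2-\theta_1)/4$, a positive constant. The attacker runs $\mathrm{Inv}$ independently $\lambda$ times and computes the fraction $\hat\theta$ of runs that return $b=0$. It accepts if $\hat\theta>(\theta_1+\theta_2)/2$.

For infinitely many $\lambda$, the probability that $\mathrm{Inv}$ returns $b=0$ differs from $\theta$ by at most $1/p(\lambda)$ on average. By the Markov and Hoeffding inequalities, $|\hat\theta-\theta|<2\tau$ except with probability $\zeta=1/(\tau p(\lambda))+e^{-\Omega(\lambda)}$.

When $|\hat\theta-\theta|<2\tau$, acceptance implies $\theta>\theta_1$, and $\theta\ge\theta_2$ implies acceptance. In that case
$$\mathbf 1[\text{accept}]\cdot\big(\theta-e^\varepsilon(1-\theta)\big)\ge\big(\theta-e^{2\varepsilon}(1-\theta)\big)_+ .$$
In every case, the left side falls short of the right by at most $1+e^\varepsilon$. Taking expectations,
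$$\Pr[\text{accept}\mid b=0]-e^\varepsilon\Pr[\text{accept}\mid b=1]\ge\beta-2(1+e^\varepsilon)\zeta .$$
For a large enough polynomial $p$, this is at least $\beta/2$ for infinitely many $\lambda$. Fixing the best pair $(U_0,U_1)$ and the best coins for the attacker gives polynomial-size circuits that violate privacy. So one-way functions exist. □
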